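# How Long Must the Ide–Cozman Polytree Generator Run?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the speed of the Markov chain that Ide and Cozman proposed for generating uniformly distributed polytrees. We consider $n$ labelled nodes and no constraints on degrees. We show that the spectral gap is exactly $1/n$ for every $n\ge3$. We also show that the chain has a cutoff: from any starting polytree, the number of iterations needed to come within a fixed total variation distance of the uniform distribution lies between $n\log n-O(n)$ and $n\log n+O(n(\log\log n)^2)$. The gap comes from an operator on an exterior power. The cutoff comes from an entropy inequality and an exact formula for the probability that given sets of nodes are connected.

## 1 Introduction

Ide and Cozman [9] generate polytrees with a very short rule: pick two nodes, join them, and break the resulting cycle at the second node. They argue that the output converges to the uniform distribution, and leave the number $N$ of iterations to the user. How large must $N$ be? There are two reasons to ask:

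1. Their guarantee concerns a limit, while any experiment uses a finite $N$.
2. With directions ignored, the rule is the random walk on a basic graph, in which two labelled trees are adjacent if they differ by turning an edge about one of its ends. This walk turns out to have a good deal of exact structure.

We know of no published bound on the speed of this chain. For the chain as stated in [9], without degree constraints, we prove that the spectral gap is exactly $1/n$ (Theorem 1). We also prove that, from every start, the distance to uniformity drops from nearly one to nearly zero at $N=(1+o(1))\,n\log n$ (Theorem 8). This is the time needed merely to remove each starting arc once.

Section 2 fixes terminology, and Section 3 describes the generator and earlier work. Section 4 derives exact properties of the chain. Section 5 proves the cutoff.

## 2 Trees, forests and entropy

The nodes are $1,\dots,n$, with $n\ge3$. A *tree* is an undirected spanning tree on these nodes, and $\pi$ is the uniform distribution on trees. A *polytree* is a tree with a direction on each edge.

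In a *rooted forest*, each component has a root and every other node has a *link* to its parent. Links are unrelated to the directions in a polytree. A node counts as its own ancestor and descendant. In a rooted tree, $\alpha_v$ is the fraction of nodes that descend from $v$, and $\beta_v=1-\alpha_v$. We use two classical counts [13, 15].

**(A)** A forest on $s$ nodes with component sizes $a_1,\dots,a_\kappa$ lies in $s^{\kappa-2}a_1\cdots a_\kappa$ trees on those nodes. If $\kappa\ge2$ and one of these trees is chosen uniformly, the number of edges leaving the first component is $1+\mathrm{Bin}(\kappa-2,a_1/s)$.

**(B)** A rooted forest with $k+1$ components has $kn$ *admissible* links $(j,i)$, from a root $j$ to a node $i$ of another component. It has $n^k$ *completions*, that is, rooted trees containing its links.

Write $\|\cdot\|$ for total variation distance, $D$ for relative entropy, and $H(\mu)=D(\mu\|\pi)$. For distributions $\mu,\nu$ and any function $G$,

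$$E_\mu G\le D(\mu\|\nu)+E_\nu(e^G-1),\qquad \sum(\sqrt\mu-\sqrt\nu)^2\le D(\mu\|\nu).\tag{1}$$

The letters $C,c$ denote positive absolute constants. Let $\psi(h)=h\log h-h+1$. For $h_0\ge2$ and $0\le h\le h_0$, elementary calculus gives

$$\begin{gathered}\psi(h)\le C(\log h_0)(\sqrt h-1)^2,\\ h\log^2h\le C(\log h_0)\psi(h)\ \text{ if }h\ge1,\qquad (1-h)^2\le2\psi(h)\ \text{ if }h\le1.\end{gathered}\tag{2}$$

For nonnegative numbers,

$$a\le2b+2(\sqrt a-\sqrt b)^2,\qquad \Big(\sqrt{\textstyle\sum a_l}-\sqrt{\textstyle\sum b_l}\Big)^2\le\sum(\sqrt{a_l}-\sqrt{b_l})^2.\tag{3}$$

Put $\lambda=\log n$. In all estimates $n$ is sufficiently large. A quantity is *negligible* if it is at most $e^{-c\lambda^2}$. Square roots and polynomial multiples of negligible quantities are negligible.

Given a distribution $\mu$ on trees, the *deletion experiment* is as follows. Draw $T$ from $\mu$ and root it at an independent uniform node $r$. Take the other nodes in uniformly random order and delete their links. Let $X_k$ be the rooted forest after $k$ deletions, and let $(J,I)$ be the $k$-th deleted link. The law of $\beta_J$ does not depend on $k$.

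## 3 Generating polytrees by pivots

One iteration of Algorithm 2 of [9] does the following.

```
01. Draw an ordered pair (i,j) of distinct nodes uniformly.
02. If the arc (i,j) is present, do nothing.
03. Otherwise delete the arc incident to j on the path between i and j,
    and insert (i,j) or (j,i) according to a fair coin.
```

Let $Q$ be the transition matrix, which is symmetric. For a given starting polytree, let $d(N)$ be the total variation distance to uniformity after $N$ iterations.

The pair $(i,j)$ changes the underlying tree $T$ into a tree $T^{ij}$, in which the edge at $j$ towards $i$ is replaced by $ij$. This move is called a *pivot*. The underlying trees form a Markov chain with matrix $P$, and we write $\mu_N$ for its law after $N$ iterations. If $i,j$ are not adjacent, the tree changes and the new edge gets a fair direction. With the remaining probability $2/n$ the tree is kept, and a uniformly chosen edge is reversed with probability $1/4$.

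Each edge is selected for deletion by $n$ pairs, and two of these put it back. So it leaves the tree with probability $\tau=(n-2)/(n(n-1))$, and no two edges leave together. Let $O_N$ count the starting edges that have never left. Given the sequence of trees, all other edges have independent fair directions. Hence

$$d(N)\le\|\mu_N-\pi\|+EO_N,\qquad EO_N=(n-1)(1-\tau)^N.\tag{4}$$

Uniform trees can of course be sampled in other ways, for instance with Prüfer codes. On the complete graph, the chain of Aldous [1] and Broder [3] also uses pivots. Its pairs are consecutive positions of one random walk, so that the start is forgotten at the cover time. That argument does not apply to independent pairs.

The closest results concern the bases-exchange walk, which deletes a uniform edge and resamples *both* of its ends. Anari, Liu, Oveis Gharan and Vinzant [2] show that its gap is at least $1/(n-1)$. The entropy inequality of Cryan, Guo and Mousa [4] shows that it mixes in $n\log n+O(n\log\log n)$ steps. A pivot resamples an end lying in a piece of size $a$ only $a/n$ times as often, so a direct comparison loses a factor of order $n$.

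Other chains on trees are studied in [6, 7, 16], and the graph of pivots appears in work on Gray codes [11]. The cutoff criterion of Pedrotti and Salez [14] needs Poincaré inequalities for laws out of equilibrium, which we do not have here.

Several of our tools are borrowed. The exterior algebra of spanning trees is as in Lyons [12], and Suzuki [17] uses related algebra for the gap of a diffusion. Splitting entropy along successive deletions follows [4], and the rooted forests are Pitman's [15]. In Section 5.2 we view a tree as a sequence of pieces along a path, following Joyal [10]. We rearrange the pieces by prefix reversals [8] and use a path comparison [5].

## 4 Exact properties of the chain

### 4.1 The spectral gap

**Theorem 1** *For $n\ge3$, the eigenvalues of $P$ are nonnegative and the second largest is $1-1/(n-1)$. The eigenvalues of $Q$ are at least $-1/n$ and the second largest is $1-1/n$.*

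*Proof.* Consider the space with one orthonormal basis vector $[x,y]=-[y,x]$ for each edge of the complete graph. Put $\partial[x,y]=\delta_y-\delta_x$. The matrix $\partial\partial^{\mathsf T}$ is $n$ times the projection onto vectors with sum zero. So $M=\partial^{\mathsf T}\partial/n$ is an orthogonal projection of rank $n-1$. On the $(n-1)$-st exterior power define

$$\hat M(v_1\wedge\dots\wedge v_{n-1})=\sum_l v_1\wedge\dots\wedge Mv_l\wedge\dots\wedge v_{n-1}.$$

An eigenbasis of $M$ shows that $\hat M$ is symmetric, that its eigenvalues lie in $\{0,1,\dots,n-1\}$, and that $n-1$ is simple.

For a tree $T$, let $e_T$ be the wedge of its edges. Applying $\partial$ to every factor gives $\pm(\delta_2-\delta_1)\wedge\dots\wedge(\delta_n-\delta_1)$. Choose the sign of $e_T$ so that this sign is $+$. The vectors $e_T$ are orthonormal, and $\langle e_T,\hat Me_T\rangle=2(n-1)/n$.

For $T'\ne T$, the entry $\langle e_{T'},\hat Me_T\rangle$ vanishes unless $T'$ arises by replacing an edge $jk$ with an edge $ji$. In that case $T'=T^{ij}$. Write $e_T=[j,k]\wedge e'$. The path from $k$ to $i$ uses only edges of $e'$, so $[j,i]\wedge e'$ has the same image under $\partial$ as $e_T$. Thus it equals $e_{T'}$, and the entry is $\langle\partial[j,i],\partial[j,k]\rangle/n=1/n$.

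Therefore $(n-1)P$ is a principal submatrix of $\hat M$. By interlacing, its eigenvalues are nonnegative and the second largest is at most $n-2$. An absent edge enters with probability $2/(n(n-1))$, and a present edge leaves with probability $\tau$. These add up to $1/(n-1)$, so the function $\mathbf 1\{xy\in T\}-2/n$ attains the bound.

For $Q$, encode directions by signs. For a forest $F$, let $\sigma_F$ be the product of the signs of its edges, and zero if $F\not\subseteq T$. The spaces of functions $\sigma_F\,g(T)$ form an orthogonal decomposition. By the description in Section 3, $Q$ acts on the space of $F$ as

$$P_F-\frac{|F|}{n(n-1)}\,\mathrm{Id},$$

where $P_F$ is the submatrix of $P$ on trees containing $F$. This submatrix is positive semidefinite, has nonnegative entries, and has row sums $1-|F|\tau$. So the largest eigenvalue on this space is $1-|F|/n$, and the smallest is at least $-1/n$. The empty forest gives $P$ itself. QED

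### 4.2 Connected sets

Let $T_t$ be the tree after a Poisson number of iterations with mean $(n-1)t$, starting from $T_0$. Put $p=e^{-t}$ and $q=1-p$. For a partition $\Pi$ of the nodes, let $\chi_\Pi(T)$ indicate that every part induces a connected subgraph of $T$.

**Theorem 2** *For every $T_0$, $\Pi$ and $t\ge0$,*

$$E\chi_\Pi(T_t)=\sum_F p^{|F|}\prod_{S\in\Pi}\Big(\frac{q|S|}n\Big)^{\kappa_S-1}.\tag{5}$$

*Here $F$ runs over the sets of edges of $T_0$ that contain no edge between different parts, and $\kappa_S$ is the number of components of $F$ in $S$, counting isolated nodes.*

*Proof.* The generator is $\mathcal Lg(T)=\frac1n\sum_{i\ne j}(g(T^{ij})-g(T))$. We claim that

$$\mathcal L\chi_\Pi=\sum_{S\in\Pi}\Big(-(|S|-1)\chi_\Pi+\frac{|S|}n\sum_{\Pi'}\chi_{\Pi'}\Big),\tag{6}$$

where $\Pi'$ runs over the partitions obtained by splitting $S$ in two.

Suppose $\chi_\Pi(T)=1$. The property is lost exactly when an edge inside a part $S$ is pivoted to a node outside $S$. This happens for $(|S|-1)(n-|S|)$ pairs. Exactly $|S|-1$ splits of $S$ have $\chi_{\Pi'}(T)=1$, so (6) holds.

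Suppose $\chi_\Pi(T)=0$. Both sides vanish unless exactly one part $S$ is disconnected and it has exactly two components. A pair $(i,j)$ then repairs $S$ precisely when $j$ is the node of one component nearest to the other, and $i$ lies in the other. There are $|S|$ such pairs, so (6) holds again.

The right side of (5) is $\prod_Su_S$, where $u_S=\sum_Fp^{|F|}(qs/n)^{\kappa-1}$. Here $s=|S|$, $\kappa=s-|F|$, and $F$ runs over sets of edges of $T_0$ inside $S$. Differentiation gives

$$u_S'+(s-1)u_S=\sum_Fp^{|F|}(\kappa-1)q^{\kappa-2}(s/n)^{\kappa-1}.$$

Use (A) to count the trees on $S$ that contain $F$ and have one marked edge outside $F$. This gives

$$(\kappa-1)s^{\kappa-2}=\sum|S'|^{\kappa_{S'}-1}|S''|^{\kappa_{S''}-1},$$

summed over the unordered splits of $S$ that cut no edge of $F$. Hence $u_S'+(s-1)u_S=(s/n)\sum u_{S'}u_{S''}$, summed over all splits. So both sides of (5) solve the linear system given by (6), and they agree at $t=0$. QED

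### 4.3 The shape of the tree

Put $L=\lambda\sqrt n$, $k_1=\lceil\lambda^8\sqrt n\rceil$, $k_2=\lfloor n/\lambda^2\rfloor$ and $a_*=\lambda^{-30}\sqrt n$. Call $\mu$ *regular* if, in the deletion experiment, the following hold except with negligible probability:

- every path of $T$ has at most $L$ nodes;
- every component of $X_{k_1}$ has at most $4\lambda^{-14}n$ nodes;
- every component of $X_{k_2}$ has at most $a_*$ nodes.

**Theorem 3** *For every $T_0$, $t\ge3$ and $0<\eta\le1/2$, the deletion experiment for $T_t$ satisfies*

$$E\log(1/\beta_J)\le C/\sqrt n,\qquad \Pr(\beta_J<\eta)\le C\sqrt{\eta/n}.$$

*For $t\ge t_0=\lambda/2+36\log\lambda$, the law of $T_t$ is regular.*

*Proof.* For a random forest $F$, select its components independently with probability $\theta$. Let $Y_\theta$ be the number of nodes selected.

*Cuts.* Let $F$ keep each edge of $T_0$ with probability $p$, and let $\theta=s/n$ with $0<s<n$. Sum (5) over the partitions $\{S,S^c\}$ with $|S|=s$. The expected number of sets of size $s$ that form one side of an edge of $T_t$ is then $\Pr(Y_\theta=s)/(q\theta(1-\theta))$.

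Except with probability $e^{-cn}$, $F$ has at least $n/2$ isolated nodes. These contribute an independent binomial summand to $Y_\theta$, so $\Pr(Y_\theta=s)\le C/\sqrt{n\theta(1-\theta)}$. The link of $J$ is a uniform edge, and $r$ falls in a given side of size $s$ with probability $\theta$. Therefore

$$\Pr(\beta_J=\theta)\le Cn^{-3/2}\theta^{-1/2}(1-\theta)^{-3/2}.$$

Summing over $s$ gives both inequalities.

*An identity.* For $0<z<1/p$, now let $F$ keep each edge of $T_0$ with probability $pz$. Let $\kappa$ be its number of components, let $\tilde T$ be a uniform tree containing $F$, and put $w=qz/(1-pz)$. Write $F\le\Pi$ if no edge of $F$ joins different parts. In that case (A) gives $E[\chi_\Pi(\tilde T)\mid F]=\prod_S(|S|/n)^{\kappa_S-1}$. So (5) can be rewritten as

$$z^{n-|\Pi|}(1-z)^{|\Pi|-1}E\chi_\Pi(T_t)=E\big[\mathbf 1\{F\le\Pi\}\,w^{\kappa-|\Pi|}(1-w)^{|\Pi|-1}\chi_\Pi(\tilde T)\big].\tag{7}$$

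*Paths.* The partitions with $\chi_\Pi(T)=1$ correspond to the subsets of edges of $T$. Summing (7) over those $\Pi$ in which two given nodes $x,y$ share a part gives $Ez^{\mathrm{dist}(x,y)}=Ew^\ell$. The distance is taken in $T_t$, and $\ell$ counts the edges outside $F$ on the path from $x$ to $y$ in $\tilde T$.

Fix $l$ distinct components of $F$ avoiding $x$ and $y$, with sizes $a_1,\dots,a_l$. They are the next $l$ components on this path, in order, with probability $\prod(a_i/n)$. To see this, choose the $l$ connecting edges and apply (A), noting that the path leaves the merged component at a uniform node. Summing over the components bounds $\Pr(\ell>l)$ by the probability that $l$ independent uniform nodes are distinct. This is at most $e^{-l(l-1)/2n}$.

Take $z=1+\varepsilon$ with $\varepsilon=\lambda/(8\sqrt n)$. Then $1\le w\le e^{2\varepsilon}$, so $Ew^\ell\le Cne^{2n\varepsilon^2}=Cne^{\lambda^2/32}$. As $z^{L-1}\ge e^{\lambda^2/16}$, Markov's inequality and a union bound give the first condition.

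*Components.* Take $z=1-\delta$ with $0<\delta\le1/2$, so that $1/3\le w\le1-\delta$. By (7), keeping each edge of $T_t$ with probability $z$ gives the same random partition as keeping $F$ and each other edge of $\tilde T$ with probability $w$.

Let $S$ be a union of components of $F$, with $s$ nodes, and put $\theta=ws/n$. By (A), $S$ is a part with probability $\theta^{\kappa_S-1}(1-w)(1-\theta)^{\kappa-\kappa_S-1}$. So the expected number of parts of size $s$ is

$$\frac{1-w}{\theta(1-\theta)}\Pr(Y_\theta=s)\le3n\Pr(Y_\theta=s).$$

For $t\ge t_0$ we have $E|F|\le\lambda^{-36}\sqrt n$. Except with negligible probability, $|F|+1\le a=\lambda^{-35}\sqrt n$, and then the squared component sizes add up to at most $2n$. Given such an $F$, the variable $Y_\theta$ has mean at most $(1-\delta)s$, variance at most $2s$, and summands at most $a$. Bernstein's inequality gives

$$\Pr(Y_\theta=s\mid F)\le\exp\big(-\delta^2s/(4+a\delta)\big).$$

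This is negligible for $s\ge\lambda^2\max(\delta^{-2},a/\delta)$.

Finally take $\delta=k/(2n)$. With probability at least $1/2$, independently of the tree, at most $k$ edges are deleted. So a component above this threshold is at most twice as likely in $X_k$. The choices $k=k_1$ and $k=k_2$ give the other two conditions. QED

## 5 Convergence of the generator

### 5.1 Entropy along the deletions

Fix distinct nodes $r,j$ and root $T$ at $r$. The *class* of $T$ consists of the $n\beta_j$ trees obtained by giving $j$ any nondescendant as its parent. For fixed $(r,j)$, the classes partition the set of trees.

Choosing $(r,j)$ uniformly and then a uniform member of the class is one step of $P$. Indeed, the pivot $(i,j)$ arises when $r$ lies in the branch at $j$ containing $i$, and $i$ is then chosen from that branch. This has probability $1/(n(n-1))$.

Let $\bar\mu_{r,j}$ be $\mu$ averaged over classes, and put

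$$\Delta=\Delta(\mu)=\frac1{n(n-1)}\sum_{r\ne j}D(\mu\|\bar\mu_{r,j})\le\lambda.$$

We have $H(\mu)=H(\bar\mu_{r,j})+D(\mu\|\bar\mu_{r,j})$, and $\mu P$ is the average of the $\bar\mu_{r,j}$. By convexity,

$$H(\mu P)\le H(\mu)-\Delta.\tag{8}$$

Also,

$$\begin{gathered}\frac1{n(n-1)}\sum_{T,\,r\ne j}\Big(\sqrt{\mu(T)}-\sqrt{\bar\mu_{r,j}(T)}\Big)^2\le\Delta,\\ \frac1{n(n-1)}\sum_{T,\,i\ne j}\Big(\sqrt{\mu(T)}-\sqrt{\mu(T^{ij})}\Big)^2\le2\Delta.\end{gathered}\tag{9}$$

The first bound is (1). The second follows because the mean squared difference of two independent members of a class is at most twice the mean squared distance to any constant.

Now fix $k$ in the deletion experiment. A bar over a function will denote its average over the class of $T$ for $(r,J)$, with $r$ and the order fixed. Both $X_k$ and $\beta_J$ are constant on this class. Applying (1) within classes gives

$$EG\le\Delta+E\big[\,\overline{e^G}-1\big].\tag{10}$$

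Let $\xi=(X,j,i)$ range over the possible values $X$ of $X_k$ together with an admissible link. Define

$$\begin{aligned}m(\xi)&=\Pr\big((X_k,J,I)=\xi\big),&\nu(\xi)&=\frac{\Pr(X_k=X)}{kn},\\ x(\xi)&=E\big[\alpha_J;\,(X_k,J,I)=\xi\big],&y(\xi)&=\frac{\Pr(X_k=X,\ j\text{ is an ancestor of }i)}{kn}.\end{aligned}$$

Put $h=m/\nu\le n^2$ and $\Delta_k=\sum m\log h=\sum\nu\psi(h)$.

When $\mu=\pi$, (B) shows that $X_k$ is uniform and that $(J,I)$ is a uniform admissible link. For any $\mu$, the link $(J,I)$ is a uniform link of $X_{k-1}$, whatever the rooted tree. The chain rule therefore shows that $\Delta_k$ is the drop in relative entropy from $X_{k-1}$ to $X_k$. Thus

$$\sum_{l\le k}\Delta_l=E\,D\big(\text{law of }(T,r)\text{ given }X_k\ \big\|\ \text{uniform completion of }X_k\big).\tag{11}$$

In particular $H(\mu)=\sum_{k=1}^{n-1}\Delta_k$. In view of (8), we want to show that $\Delta_k$ is not much larger than $\Delta$.

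For any function $g$ of $\xi$, evaluated at $(X_k,J,I)$,

$$E[\beta_Jg]=\sum(m-x)g,\qquad E[\beta_J\bar g]=\sum(\nu-y)g.\tag{12}$$

For the second identity, note that $\beta_J\bar g$ is $1/n$ times the sum of $g(X_k,J,i)$ over the nondescendants $i$ of $J$. Moreover $J$ is uniform among the $k$ roots of $X_k$ other than $r$, and $r$ has no nondescendants.

The masses $x$ and $y$ measure the only obstacle to our goal: a node cannot take a descendant as its parent.

### 5.2 Rearranging a path

**Theorem 4** *For all $\mu$ and $k$, $\sum_\xi(\sqrt x-\sqrt y)^2\le120\Delta$.*

*Proof.* A *configuration* $\omega$ consists of a tree $T$, a set of $k$ marked edges, and nodes $u,r$. Give it weight $W(\omega)=\mu(T)/\big(kn^2\binom{n-1}k\big)$. Rooting at $r$ and deleting the marked edges gives a rooted forest $X$.

The path from $u$ to $r$ crosses components $b_0,\dots,b_\ell$ of $X$. We call them *blocks*, and record for each the entry and the exit of the path. The exit of a block is its root.

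We may reorder the blocks, and we may reverse a block by exchanging its entry and exit. To obtain the new configuration, remove the $\ell$ marked edges of the path and join each exit to the next entry by a marked edge. Take the first entry as $u$ and the last exit as $r$. If no block is reversed, $X$ does not change.

Consider pairs $(\omega,s)$ with forest $X$ and $1\le s\le\ell$. Then $x(X,j,i)$ is the total weight of the pairs in which $j$ is the exit of $b_{s-1}$ and $i$ is the entry of $b_s$. Likewise, $y(X,j,i)$ is the total weight of those in which $j$ is the exit of $b_s$ and $i=u$. Let $\sigma_s$ move $b_s$ to the front. The map $(\omega,s)\mapsto(\sigma_s\omega,s)$ is a bijection from the first family to the second. By (3),

$$\sum_\xi(\sqrt x-\sqrt y)^2\le\sum_{\omega,s}\big(\sqrt{W(\omega)}-\sqrt{W(\sigma_s\omega)}\big)^2.$$

Let the *flip* $\phi_t$ reverse the order of the first $t$ blocks and reverse each of them. For $t=0$ and $t=\ell+1$ the tree is unchanged. Otherwise it becomes $T^{uv}$, where $v$ is the entry of $b_t$. A triple $(T,u,v)$ arises from at most $n\binom{n-2}{k-1}$ pairs $(\omega,t)$. By (9),

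$$\sum_{\omega,t}\big(\sqrt{W(\omega)}-\sqrt{W(\phi_t\omega)}\big)^2\le2\Delta.$$

Write the first $s+1$ blocks as $ABb$, where $A$ has $\lfloor s/2\rfloor$ blocks and $B$ has $\lceil s/2\rceil$. With a prime denoting reversal, six flips perform $\sigma_s$:

$$ABb\to b'B'A'\to BbA'\to B'bA'\to Ab'B\to A'b'B\to bAB.$$

Their sizes are $s+1$, $\lceil s/2\rceil+1$, $\lceil s/2\rceil$, $s+1$, $\lfloor s/2\rfloor$ and $\lfloor s/2\rfloor+1$. As $s$ varies, each size occurs at most ten times. Each flip permutes the configurations with a given $\ell$. The Cauchy–Schwarz inequality now gives the bound $6\cdot10\cdot2\Delta$. QED

**Theorem 5** *For all $\mu$, $k$ and $0<\eta\le1/2$:*

*(a)* $\Delta_k\le\Delta+E\log(1/\beta_J)$;

*(b)* $\Delta_k\le C\lambda\Delta$;

*(c)* $\Delta_k\le C\log(1/\eta)\,\Delta+2\lambda\Pr(\beta_J<\eta)$;

*(d)* $\Delta_k\le\Delta+C\sqrt{\Delta\Gamma}$, *where* $\Gamma=\sum_{h\ge1}x\log^2h+\sum_{h<1}y(1-h)^2$.

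*Proof.* (a) Take $G=\log(\beta_Jh)$ in (10). By (12), $E\,\overline{e^G}=\sum(\nu-y)h\le1$.

(b) By (12), $\nu-y$ is obtained from $m-x$ by drawing $T$ from $\bar\mu_{r,J}$ in place of $\mu$. So (3) and (9) give $\sum(\sqrt{m-x}-\sqrt{\nu-y})^2\le\Delta$. With Theorem 4 and (3),

$$\sum(\sqrt m-\sqrt\nu)^2\le121\Delta.\tag{13}$$

Now apply (2) with $h_0=n^2$.

(c) By (2) and (13), the terms of $\sum\nu\psi(h)$ with $h\le\eta^{-2}$ add up to at most $C\log(1/\eta)\Delta$. Each other term is at most $m\log h$. Let $G=\frac12\log h$ when $h>\eta^{-2}$ and $\beta_J\ge\eta$, and let $G=0$ otherwise. These other terms then add up to at most $2EG+2\lambda\Pr(\beta_J<\eta)$.

Where $G\ne0$ we have $h>4$ and $e^G=\sqrt h\le\beta_Jh$. Also $m\le4(\sqrt m-\sqrt\nu)^2$ when $h>4$. Hence (10), (12) and (13) give $EG\le\Delta+\sum_{h>4}m\le C\Delta$.

(d) Take $G=\beta_J\log h$, so that $e^G-1\le\beta_J(h-1)$. Since $\sum\nu(h-1)=0$, (10) and (12) give

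$$\Delta_k\le\Delta+\sum\big(x\log h-y(h-1)\big).$$

For $h\ge1$ the summand is at most $(x-y)\log h\le2|\sqrt x-\sqrt y|\sqrt x\log h$. For $h<1$ it is at most $(y-x)(1-h)\le2|\sqrt x-\sqrt y|\sqrt y\,(1-h)$. Apply Cauchy–Schwarz and Theorem 4. QED

### 5.3 The sharp rate

Bound (a) has the right constant. However, by Theorem 3 its error terms add up to order $\sqrt n$, so it stops being useful halfway through the run. We use (d) instead, and show that $X_k$ says little about which nodes have many descendants.

Put $\rho=\lambda^{-4}$ and $K=\lambda^{-24}\sqrt n$. Let $R(X)$ be the set of nodes $v$ with $E[\alpha_v\mid X_k=X]>\rho$.

**Theorem 6** *If $\mu$ is regular, $\mu\le e^K\pi$ and $k\ge k_2$, then $E|R(X_k)|\le C\lambda^{-6}n\Delta$, up to a negligible term.*

*Proof.* Let $u$ be an independent uniform node, and let $\gamma$ be the set of nodes on the path from $u$ to $r$. Write $R=R(X_k)$. Since $\Pr(v\in\gamma\mid X_k)=E[\alpha_v\mid X_k]$, we have $E|R\cap\gamma|\ge\rho E|R|$.

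We first record a bound for a *uniform* completion of a rooted forest. If $A$ is a union of components, then

$$\Pr(\gamma\text{ has at most }B\text{ blocks, at least }l\text{ of them in }A)\le\frac{(B|A|/n)^l}{l!}.\tag{14}$$

Indeed, reordering the blocks is a bijection, so their order is exchangeable. By (B), the first $l$ entries are prescribed nodes of distinct components with probability $n^{-l}$. A union bound over the positions of the $l$ blocks gives (14).

We claim that $|R\cap\gamma|\le\lambda^5K$ except with negligible probability. We have $\rho|R|\le L+n\Pr(|\gamma|>L\mid X_k)$. By Markov's inequality and regularity, we may assume that $|R|\le2L/\rho$ and $|\gamma|\le L$, and that the components of $X_k$ have at most $a_*$ nodes. The union $A$ of the components meeting $R$ then satisfies $L|A|/n\le2K$.

Apply (14) with $B=L$ and $l=\lceil\lambda K\rceil$, and use $\mu\le e^K\pi$. The probability that the above assumptions hold and $l$ blocks lie in $A$ is at most $e^K(2e/\lambda)^l$, which is negligible. Moreover, some $\lfloor\lambda^4\rfloor$ consecutive edges of $\gamma$ survive in $X_k$ with probability at most $n(1-k/n)^{\lfloor\lambda^4\rfloor}$, also negligible. Outside these events, $R\cap\gamma$ lies in at most $\lambda K$ blocks, each containing at most $\lambda^4$ nodes of $\gamma$. This proves the claim.

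Let $Z=|R\cap\gamma|$ when the following three conditions hold, and let $Z=0$ otherwise:

- $|R\cap\gamma|\le\lambda^5K$;
- $\gamma$ meets at most $3\lambda^9$ components of $X_{k_1}$;
- all components of $X_{k_1}$ have at most $4\lambda^{-14}n$ nodes.

Each condition fails with negligible probability. For the second, use $|\gamma|\le L$ and Chernoff's bound for the hypergeometric distribution. So $EZ\ge\rho E|R|$, up to a negligible term.

Now keep $X_{k_1}$ and $X_k$, but replace $(T,r)$ by a uniform completion of $X_{k_1}$. Write $E'$ for expectation under this law, with the function $R(\cdot)$ unchanged. Applying (14) with $l=1$ to each node of $R$ gives $E'Z\le12\lambda^{-5}E|R|$.

Given $X_{k_1}$, the forest $X_k$ is independent of $(T,r)$. By (11) and Theorem 5(b), the relative entropy of the original law with respect to the new one is therefore at most $Ck_1\lambda\Delta$. By (1) and (3),

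$$EZ\le2E'Z+C\lambda^5K\cdot k_1\lambda\Delta\le24\lambda^{-5}E|R|+C\lambda^{-10}n\Delta.$$

As $24\lambda^{-5}\le\rho/2$, the theorem follows. QED

**Theorem 7** *If $\mu$ is regular and $\mu\le e^K\pi$, then $H(\mu)\le(1+C/\lambda)\,n\Delta$, up to a negligible term.*

*Proof.* We omit negligible terms. By Theorem 5(b), the indices $k\le k_2$ and $k\ge n-k_2$ contribute at most $Cn\Delta/\lambda$ to $H(\mu)$. For the other indices, both $k$ and $n-k$ are at least $n/\lambda^2$. By Theorem 5(d), it suffices to show that $\Gamma\le C\lambda^{-2}\Delta$ for them.

*The sum involving $x$.* Let $X^+$ be $X$ with the link $(j,i)$ added. Then $x(\xi)=m(\xi)E[\alpha_j\mid X_{k-1}=X^+]$, so $x\le\rho m$ unless $j\in R(X^+)$. By Theorem 6, the exceptional $\xi$ have total $m$-mass at most

$$E|R(X_{k-1})|/(n-k)\le C\lambda^{-4}\Delta.$$

Using (2), $\log h\le2\lambda$ and Theorem 5(b), we get

$$\sum_{h\ge1}x\log^2h\le C\rho\lambda\Delta_k+C\lambda^{-2}\Delta\le C\lambda^{-2}\Delta.$$

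*The sum involving $y$.* We show that $y\le6\rho\nu+\epsilon$, where $\epsilon\ge0$ and $\sum\epsilon\le C\lambda^{-4}\Delta$. Then (2) gives

$$\sum_{h<1}y(1-h)^2\le12\rho\Delta_k+C\lambda^{-4}\Delta\le C\lambda^{-2}\Delta,$$

which completes the proof.

Put into $\epsilon$ all of $y(\xi)$ when $j\in R(X)$. This adds up to at most $E|R(X_k)|/k\le C\lambda^{-4}\Delta$. Also put into $\epsilon$ the negligible contribution of trees with a path of more than $L$ nodes, and of forests with a component larger than $a_*$.

Now let $j\notin R(X)$. By Markov's inequality, completions with $\alpha_j>1/2$ contribute at most $2\rho\nu$ to $y$. Let $v$ be the root of the component of $i$ in $X$. In each remaining completion counted by $y$, the node $v$ is a proper descendant of $j$, so $\beta_v\ge1/2$. For these completions we use

$$\mu(T)\le2\bar\mu_{r,v}(T)+2\Big(\sqrt{\mu(T)}-\sqrt{\bar\mu_{r,v}(T)}\Big)^2.$$

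The class of $T$ for $(r,v)$ consists of completions of $X$. The set of descendants of $j$ that do not descend from $v$ is the same throughout the class. The node $j$ is an ancestor of $i$ exactly when the parent of $v$ lies in this set. So the fraction of such members is at most $2\alpha_j(T')$, for every member $T'$ of the class. The first term therefore contributes at most $4E[\alpha_j;X_k=X]/(kn)\le4\rho\nu$.

Put the second term into $\epsilon$. A given $(T,r,X,v)$ occurs for at most $a_*$ nodes $i$ and $L$ nodes $j$. A given $(T,r,v)$ occurs for $\binom{n-2}{k-1}$ forests $X$. By (9), the total is at most $2(a_*L/n)\Delta=2\lambda^{-29}\Delta$. QED

### 5.4 Cutoff

**Theorem 8** *There is a constant $C$ such that, for all large $n$ and every starting polytree, the generator of Section 3 satisfies*

$$d(N)\ge1-Ce^{-s}\quad\text{if }s\ge0\text{ and }N\le n\log n-sn,$$

$$d(N)\le C/\log n\quad\text{if }N\ge n\log n+Cn(\log\log n)^2.$$

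*Proof.* For the first bound, $\tau\le1/n$ and (4) give $EO_N\ge ce^s$. Since $(1-2\tau)^N\le(1-\tau)^{2N}$, the variance of $O_N$ is at most its mean. So the current tree shares at least $EO_N/2$ edges with the starting tree, with probability at least $1-4/EO_N$. A uniform tree shares fewer than two edges on average, so it does the same with probability at most $4/EO_N$.

For the second bound, let $N(t)$ be Poisson with mean $(n-1)t$, and put $\bar H(t)=EH(\mu_{N(t)})\le n\lambda$. By (8),

$$\bar H'(t)\le-(n-1)E\Delta(\mu_{N(t)}).$$

The error terms in Theorem 5(a) and (c) are linear in $\mu$, so their averages over $N(t)$ are bounded by Theorem 3. We lower the entropy in three stages.

*First stage.* Summing Theorem 5(a) over $k$ gives $\bar H'\le-\bar H+C\sqrt n$ for $t\ge3$. Hence $\bar H(t_0)\le C\sqrt n$.

*Second stage.* Summing Theorem 5(c) with $\eta=\lambda^{-52}$ gives

$$\bar H\le-C(\log\lambda)\bar H'+C\lambda^{-25}\sqrt n.$$

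So $\bar H(t_1)\le CK/\lambda$ at a time $t_1=t_0+C(\log\lambda)^2$. Let $N_1=\lceil(n-1)(t_1+1)\rceil$. The sequence $H(\mu_N)$ is nonincreasing and $\Pr(N(t_1)\le N_1)\ge1/2$. Hence $H(\mu_{N_1})\le CK/\lambda$.

*Third stage.* Under $\mu_{N_1}$, the positive part of $\log(\mu_{N_1}/\pi)$ has mean at most $H(\mu_{N_1})+1$. So the set where $\mu_{N_1}\le e^K\pi/2$ has probability at least $1-C/\lambda$. Let $\tilde\mu$ be $\mu_{N_1}$ conditioned on this set. For every $l\ge0$,

$$\|\tilde\mu P^l-\mu_{N_1+l}\|\le C/\lambda,\qquad\tilde\mu P^l\le e^K\pi,\qquad\tilde\mu P^l\le2\mu_{N_1+l}.$$

A Poisson variable with integer mean $N$ equals $N$ with probability at least $c/\sqrt N$. So $\mu_N$ is at most $C\sqrt N$ times the law of $T_{N/(n-1)}$. By Theorem 3, $\tilde\mu P^l$ is regular for all $l\le n^2$, with uniform constants.

By Theorem 7 and (8), each of these iterations multiplies the entropy by at most $1-1/((1+C/\lambda)n)$, up to a negligible term. Since $H(\tilde\mu)\le K$, after $N_2=\lceil n\lambda/2\rceil$ iterations the entropy is at most $C\lambda^{-24}$. Pinsker's inequality gives $\|\mu_{N_1+N_2}-\pi\|\le C/\lambda$.

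Finally, $N_1+N_2\le n\lambda+Cn(\log\lambda)^2$, and $\|\mu_N-\pi\|$ is nonincreasing. As $\tau\ge1/(n+2)$, we have $EO_N\le C/\lambda$ once $N\ge n\lambda+n\log\lambda$. The second bound now follows from (4). QED

## 6 Conclusion

The polytree generator of Ide and Cozman has spectral gap exactly $1/n$, and it becomes uniform abruptly after about $n\log n$ iterations. To first order, once the last starting arc has been moved, nothing else about the start can be detected.

Our analysis has two limits. First, the constants in Theorem 8 are not meant for practical values of $n$, although Theorems 1 and 2 are exact at every size. We do not know whether the term $n(\log\log n)^2$ can be reduced to order $n$. Second, the proofs use all pivots, so they do not cover versions of the generator that reject moves in order to limit degrees or numbers of parents.
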